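# Policy Zooming with Joint Evaluation: The Action Dimension Caps the Regret Exponent in Average-Reward Lipschitz MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider average-reward reinforcement learning in a Lipschitz MDP, where the agent competes with a given class $\Phi$ of uniformly ergodic policies. The best known regret bound, due to Kar and Singh, is $\tilde O(T^{1-1/d_{\rm eff}})$ with $d_{\rm eff}=d_z^\Phi+2$. The zooming dimension $d_z^\Phi$ can be as large as the number of policy parameters. For bounded state and action spaces we obtain regret $T^{1-1/d_{\rm eff}+o(1)}$ with
$$d_{\rm eff}=\min\{d_z^\Phi+2,\ d_a^\Phi+3\}\le d_{\mathcal A}+3,$$
whenever $d_z^\Phi$ is finite. Here $d_{\mathcal A}$ is the dimension of the action space, and $d_a^\Phi$ measures the set of actions used by near-optimal policies. A scalar action thus allows regret $T^{3/4+o(1)}$ for any fixed state dimension and any fixed number of parameters. No transition densities, coverage condition or resets are needed. We also prove that, for every $d_{\mathcal A}\ge1$, the value $d_{\mathcal A}+3$ is the best possible bound on $d_{\rm eff}$ in terms of $d_{\mathcal A}$ alone.

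## 1 Introduction

In average-reward reinforcement learning (RL), an agent controls an unknown Markov decision process (MDP) along a single trajectory of length $T$. We study continuous MDPs whose rewards and transition kernels are Lipschitz, and we compare the agent with the best member of a known policy class $\Phi$.

Let $d_{\mathcal S}$ and $d_{\mathcal A}$ be the state and action dimensions. Regret bounds in this area take the form $T^{1-1/d_{\rm eff}}$, where $d_{\rm eff}$ is called the effective dimension. To our knowledge, the first three rows below are the best bounds available.

| Algorithm | Comparator | $d_{\rm eff}$ |
|---|---|---|
| ZoRL (Kar and Singh 2025) | all policies | $2d_{\mathcal S}+d_z+3$ |
| PZRL-MB (Kar and Singh 2024, Theorem 4.5) | $\Phi$ | $2d_{\mathcal S}+d_z^\Phi+3$ |
| PZRL-MF (Kar and Singh 2024, Theorem 4.2) | $\Phi$ | $d_z^\Phi+2$ |
| PZRL-JE (this paper) | $\Phi$ | $\min\{d_z^\Phi+2,\ d_a^\Phi+3\}$ |

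The zooming dimension $d_z$ counts near-optimal state-action pairs, and $d_z^\Phi$ counts near-optimal policies. Many control problems have few inputs but many state variables and controller parameters. All three earlier bounds can then be nearly linear. With one input and 100 parameters, the worst-case guarantee of PZRL-MF is $\tilde O(T^{101/102})$. Ours is $T^{3/4+o(1)}$.

The gain comes from evaluating all candidate policies with one experiment. Policy zooming shares information between policies that are close to each other. Our experiment also shares it between distant ones, so its length is logarithmic in the number of candidates.

### 1.1 Challenges

The usual shared experiment is importance sampling. At accuracy $\epsilon$, discretizing $H$ consecutive actions produces weights of size $\epsilon^{-Hd_{\mathcal A}}$. Waiting for the chain to mix requires $H$ of order $\log(1/\epsilon)$, so even a constant loss per step would change the exponent. We must therefore reduce both the cost per step and the number of steps. We must also reach the states that each candidate visits, although no exploratory policy is given.

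### 1.2 Contributions

1. We estimate the average rewards of all policies in a finite set $\Psi\subseteq\Phi$, to accuracy $\epsilon$, from one trajectory of length $\epsilon^{-d_{\mathcal A}-2-o(1)}\log(2|\Psi|)$ (Theorem 4.1).
2. We combine this procedure with zooming. The resulting algorithm keeps the guarantee $d_{\rm eff}=d_z^\Phi+2$, and on bounded spaces it also attains $d_a^\Phi+3$ (Theorem 4.2). It needs to know neither dimension. The improvement is polynomial in $T$ whenever $d_z^\Phi>d_a^\Phi+1$.
3. We show that $d_{\mathcal A}+3$ cannot be lowered without a dependence on the other dimensions (Theorem 4.3). In particular, the bandit value $d_{\mathcal A}+2$ is unattainable.

### 1.3 Past Works

*Lipschitz bandits and MDPs.* Zooming originates in bandits (Kleinberg, Slivkins, and Upfal 2019; Bubeck et al. 2011); see Potfer and Perchet (2026) for a recent refinement. Cao and Krishnamurthy (2020) and Sinclair, Banerjee, and Yu (2023) treat episodic MDPs. Ortner and Ryabko (2012) and Kar and Singh (2024, 2025) treat average rewards. For episodic Sobolev-kernel MDPs, Hu and Simchi-Levi (2026) find a regime whose exponent is free of $d_{\mathcal S}$. Their model requires bounded transition densities with Sobolev smoothness above $(d_{\mathcal S}+d_{\mathcal A})/2$.

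*Learning against a policy class.* For Lipschitz contextual bandits, Krishnamurthy et al. (2020) obtain bounds logarithmic in $|\Phi|$ and free of the context dimension. They build on policy elimination (Dudík et al. 2011). Our outer loop follows that scheme, and $d_a^\Phi$ is a worst-state version of their count of near-optimal actions. In MDPs, reusing random trajectories costs exponentially in the horizon (Kearns, Mansour, and Ng 1999). Truncated importance weights give a rate that depends on mixing (Hu and Wager 2023). Sekhari et al. (2021) extrapolate from short rollouts in exactly low-rank MDPs with finitely many actions. Our lower bound hides a latent state behind a random encoding, as do Sekhari et al. (2021), Jia et al. (2023), and Krishnamurthy, Li, and Sekhari (2025).

*Estimation tools.* Our importance weights apply sparse grids (Smolyak 1963) and multi-index sampling (Haji-Ali, Nobile, and Tempone 2016) to action sequences. Correcting a distribution on a coarse partition is the idea of aggregation–disaggregation (Koury, McAllister, and Stewart 1984; Earle and Van Koten 2022). Liu et al. (2018) select importance weights through stationarity equations.

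## 2 Problem Setup

**Notation.** We write $\|\xi\|$ for the total variation norm of a signed measure, so probability measures are at distance at most $2$. We write $\xi(f)=\int f\,d\xi$, and $g\xi$ for the measure with density $g$ relative to $\xi$. The least number of sets of diameter at most $\gamma$ that cover $X$ is $\mathcal N_\gamma(X)$. For $x\ge1$ let
$$\omega(x)=\exp\sqrt{\log(16x)\log\log(16x)}=x^{o(1)}.$$

The MDP has metric state and action spaces $\mathcal S,\mathcal A$, a transition kernel $p$, and a reward function $r$ with values in $[0,1]$. The space $\mathcal X=\mathcal S\times\mathcal A$ has a metric $\rho\le\rho_{\mathcal S}+\rho_{\mathcal A}$. The class $\Phi$ consists of measurable maps $\mathcal S\to\mathcal A$.

At time $t$ the agent observes $s_t$ and then selects $\phi_t\in\Phi$, possibly at random. It plays $a_t=\phi_t(s_t)$ and observes $r(s_t,a_t)$. It knows $T$, $\Phi$ and the constants in the assumptions, but neither $p$ nor $r$.

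**Assumption 2.1 (Lipschitz continuity).** There are $L_r,L_p>0$ such that, for all $x,x'\in\mathcal X$,
$$|r(x)-r(x')|\le L_r\rho(x,x'),\qquad \|p(x,\cdot)-p(x',\cdot)\|\le L_p\rho(x,x').$$

**Assumption 2.2 (Ergodicity).** There are $C<\infty$ and $\alpha\in(0,1)$ with the following property. Each $\phi\in\Phi$ has a stationary state distribution, and from any initial state the law of $s_t$ under $\phi$ is within $C\alpha^t$ of it.

**Assumption 2.3 (Boundedness).** The spaces $\mathcal S\subseteq[0,1]^{d_{\mathcal S}}$ and $\mathcal A\subseteq[0,1]^{d_{\mathcal A}}$ are Borel sets with the sup-norm distance.

The first two assumptions are those of PZRL-MF. Bounded states are also required by PZRL-MB and ZoRL. We set $\kappa=2+C/(1-\alpha)$.

Let $P_\phi$ be the kernel on $\mathcal X$ that moves $x$ to $(s',\phi(s'))$ with $s'\sim p(x,\cdot)$. Let $\mu_\phi$ be its stationary law. Put $J(\phi)=\mu_\phi(r)$ and $J^\star=\sup_{\phi\in\Phi}J(\phi)$. The regret is
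$$\mathcal R_\Phi(T)=TJ^\star-\sum_{t=0}^{T-1}r(s_t,a_t).$$

**Zooming dimension.** Fix a metric $\rho_\Phi$ on $\Phi$ for which $J$ is $L_J$-Lipschitz, with $L_J$ known. Kar and Singh (2024, Theorem 4.1) show that, under Assumptions 2.1 and 2.2, the sup metric $\sup_s\rho_{\mathcal A}(\phi(s),\phi'(s))$ qualifies, with
$$L_J=L_r+\frac{L_p(\lceil\log_{1/\alpha}C\rceil+1)}{2(1-\alpha)}.$$
Fix $c_z\ge6L_J+8$ and define
$$\Phi_{\le\gamma}=\{\phi\in\Phi:J(\phi)\ge J^\star-\gamma\},\qquad N(\gamma)=\mathcal N_{\gamma/c_z}(\Phi_{\le\gamma}).$$
The zooming dimension $d_z^\Phi$ is the infimum of the $d_1\ge0$ for which some $c_1\ge1$ satisfies
$$N(\gamma)\le c_1\gamma^{-d_1}\qquad(0<\gamma\le1).\tag{1}$$
Condition (1) is one of the two conditions in the definition of Kar and Singh. For the sup metric, their constant $c_z$ meets our requirement. For any doubling metric, the dimension does not depend on $c_z$.

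**Action zooming dimension.** Under Assumption 2.3, consider the nested dyadic partitions of $[0,1]^{d_{\mathcal A}}$, whose level-$i$ cubes have side $2^{-i}$. For $\Psi\subseteq\Phi$, let $\Gamma_i(\Psi)$ be the maximum over $s$ of the number of level-$i$ cubes that meet $\{\psi(s):\psi\in\Psi\}$. We define $d_a^\Phi$ as the infimum of the $d_2\ge0$ for which some $c_2\ge1$ satisfies
$$\Gamma_i(\Phi_{\le2^{-i}})\le c_22^{id_2}\qquad(i\ge0).\tag{2}$$

*Remark 2.4.* Condition (2) always holds with $c_2=1$ and $d_2=d_{\mathcal A}$. If $\mathcal A$ is finite, then $d_a^\Phi=0$.

## 3 Algorithm

PZRL-JE (policy zooming with joint evaluation) proceeds in phases. Each phase evaluates a net of the surviving policies and discards the poor regions.

### 3.1 Zooming Phases

A phase has three options, and each has a known upper bound on its regret, which we call its price. The subroutine $\mathrm{JE}(\Psi,\epsilon,\delta)$ and its maximum duration $T_{\rm JE}(\Psi,\epsilon,\delta)$ are defined in Section 3.2.

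**Algorithm 1 (PZRL-JE).** Set $\Phi^0=\Phi$ and $\iota=\log(4T/\delta)$. For $j=0,1,\dots$, until time $T$:

1. Set $\gamma_j=2^{-j}$, $\epsilon_j=\gamma_j/c_z$ and $u_j=\lceil4\kappa^2\iota/\epsilon_j^2\rceil$. Choose a maximal set $\Psi_j\subseteq\Phi^j$ with pairwise distances greater than $\epsilon_j$.
2. Take the cheapest option, preferring (a) in a tie.
   - (a) *Commit*, at price $\gamma_jT$. Play one member of $\Psi_j$ for all remaining steps.
   - (b) *Evaluate separately*, at price $2\gamma_ju_j|\Psi_j|$. Play each $\psi\in\Psi_j$ for $u_j$ steps, and let $\hat J(\psi)$ be its mean reward.
   - (c) *Evaluate jointly*, at price $T_{\rm JE}(\Psi_j,\epsilon_j,\delta/(2T))$. Obtain $\hat J$ from $\mathrm{JE}$ with these arguments. This option requires Assumption 2.3 and a finite $\Psi_j$.
3. Retain the $\psi\in\Psi_j$ with $\hat J(\psi)\ge\max_{\Psi_j}\hat J-(L_J+2)\epsilon_j$. Let $\Phi^{j+1}$ consist of the members of $\Phi^j$ within $\epsilon_j$ of a retained policy.

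### 3.2 Joint Evaluation

**Parameters.** Given a finite $\Psi\subseteq\Phi$ and $\epsilon,\delta\in(0,1)$, set
$$\eta=\frac{\epsilon}{70\kappa},\qquad k=\left\lceil\sqrt{\frac{\log(1/\eta)}{\log\log(1/\eta)}}\right\rceil,\qquad H=2k,\qquad\beta=\frac{\eta^{1/k}}4.$$
Partition $\mathcal X$ by a grid of cubes of side $1/\lceil2L_p/\beta\rceil$. Call the nonempty parts *cells*, let $\mathcal Z$ be the set of cells, and let $n=|\mathcal Z|$. These cells are much coarser than $\epsilon$. Put
$$R=1+n\lceil\log_2(n/\eta)\rceil,\qquad U=2R(k+1),\qquad\zeta=\frac{\eta}{3nU},\qquad\Lambda=1+4L_r+2L_p.$$
Let $\tau$ and $m$ be the smallest positive integers with
$$C\alpha^\tau\le\zeta,\qquad 2^{1-m}(2\Lambda m)^H\le\zeta.\tag{3}$$
Writing $|\mathbf i|=i_1+\dots+i_H$, define
$$\mathcal I=\{\mathbf i\in\mathbb Z_{\ge0}^H:|\mathbf i|\le m\},\qquad Y=(2m+2)^H,\qquad\Gamma=\max_{\mathbf i\in\mathcal I}\prod_{t=1}^H\Gamma_{i_t}(\Psi).$$

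**Probes.** Order $\Psi$. At state $s$, represent each dyadic action cube by $\psi(s)$ for the first $\psi\in\Psi$ whose action lies in that cube, if there is one. Let $A_i(s)$ be the set of level-$i$ representatives. For $\phi\in\Psi$, let $\phi^{[i]}(s)$ represent the level-$i$ cube containing $\phi(s)$. These choices are measurable in $s$.

Given a nonempty set $B\subseteq\Psi$, a *probe* has two steps.

1. Play a uniformly chosen member of $B$ for $\tau+1$ steps. Denote the last state-action pair by $x_0$ and the next state by $s_1$.
2. Draw $\mathbf i$ uniformly from $\mathcal I$. For $t=1,\dots,H$, play a uniform action $a_t\in A_{i_t}(s_t)$, and generate an independent bit $y_t$ with mean $r(s_t,a_t)$.

Each action is prescribed at the current state by a member of $\Psi$, so the protocol is respected. The probe's *record* is $(x_0,s_1,y_1,\dots,s_H,y_H,s_{H+1})$. Its signed weight for $\phi$ is
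$$W_\phi=|\mathcal I|\,c_{\mathbf i}\prod_{t=1}^H|A_{i_t}(s_t)|\,\mathbf 1\{a_t=\phi^{[i_t]}(s_t)\},\qquad c_{\mathbf i}=\sum_{\substack{\mathbf e\in\{0,1\}^H\\|\mathbf i+\mathbf e|\le m}}(-1)^{|\mathbf e|}.\tag{4}$$

**Candidate Measures.** Let $\Theta$ be the set of tuples $\theta=(b_0,\dots,b_k,g_1,\dots,g_k)$ of functions on $\mathcal X$ that are constant on cells, take values in $\eta\mathbb Z$, and satisfy $0\le b_l\le2R$ and $0\le g_l\le1$. Let $\nu=|B|^{-1}\sum_{\psi\in B}\mu_\psi$. A pair $(\phi,\theta)$ defines measures
$$\sigma_0=b_0\nu,\qquad\sigma_l=g_l(\sigma_{l-1}P_\phi)+b_l\nu\quad(1\le l\le k).\tag{5}$$
Thus $g_l$ removes mass from cells and $b_l$ adds mass. We regard $\sigma_k$ as a candidate for $\mu_\phi$.

Given a record, put $x_t=(s_t,\phi(s_t))$ for $t\ge1$, and $w_l=b_{k-l}(x_0)\prod_{t=1}^lg_{k-l+t}(x_t)$. For $0\le h\le k$ and $z\in\mathcal Z$, define the statistics
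$$F_{h,z}=\sum_{l=0}^kw_l\mathbf 1\{x_{l+h}\in z\},\qquad F_{\rm rew}=\sum_{l=0}^kw_l\,y_{l+k}.$$
They take values in $[0,U]$. Let $\mathbb E_{\nu,\phi}$ refer to a record in which $x_0\sim\nu$ and all later actions follow $\phi$. Unrolling (5) gives
$$\mathbb E_{\nu,\phi}F_{h,z}=(\sigma_kP_\phi^h)(z),\qquad\mathbb E_{\nu,\phi}F_{\rm rew}=(\sigma_kP_\phi^k)(r).\tag{6}$$

**Stationarity Test.** A *round* consists of
$$M=\left\lceil4Y^2\Gamma\zeta^{-2}\log\frac{2R|\Psi||\Theta|(k+2)n}{\delta}\right\rceil$$
new probes. For each statistic $F$ of $(\phi,\theta)$, let $\hat F$ be the average of $W_\phi F$ over the round. The pair *passes* if
$$\Big|\sum_z\hat F_{0,z}-1\Big|\le19\eta,\qquad\sum_z|\hat F_{h+1,z}-\hat F_{h,z}|\le38\eta\quad(0\le h<k).\tag{7}$$

**Algorithm 2 (JE).** Start with any singleton $B\subseteq\Psi$, and repeat the following at most $R$ times.

1. Run a round.
2. If every $\phi\in\Psi$ has a passing $\theta$, return $\hat J(\phi)=\hat F_{\rm rew}$ for one such $\theta$.
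3. Otherwise add to $B$ a policy that has no passing $\theta$.

If no round succeeds, return zeros. The duration is at most $T_{\rm JE}:=RM(\tau+1+H)$.

## 4 Regret Analysis

We first state the guarantee for joint evaluation, then the regret bound, and then the lower bound.

**Theorem 4.1.** Let Assumptions 2.1–2.3 hold. From any initial state, with probability at least $1-\delta$, $\mathrm{JE}(\Psi,\epsilon,\delta)$ returns estimates with $\max_{\phi\in\Psi}|\hat J(\phi)-J(\phi)|\le\epsilon$. Moreover,
$$T_{\rm JE}\le\omega(1/\epsilon)^c\,\epsilon^{-d_{\mathcal A}-2}\log(2|\Psi|/\delta),$$
where $c$ depends only on $d_{\mathcal S},d_{\mathcal A},L_r,L_p,C,\alpha$.

**Theorem 4.2.** Let Assumptions 2.1 and 2.2 and condition (1) hold. With probability at least $1-\delta$, PZRL-JE satisfies
$$\mathcal R_\Phi(T)\le c\,T^{1-\frac1{d_1+2}}\log^2(4T/\delta).\tag{8}$$
If Assumption 2.3 and condition (2) also hold, then on the same event
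$$\mathcal R_\Phi(T)\le\omega(T)^c\,T^{1-\frac1{d_2+3}}\log(2/\delta).\tag{9}$$
The constant $c$ depends only on $c_z$ and the constants in the hypotheses used. In particular, on bounded spaces and for fixed $\delta$, the regret is at most $T^{1-1/d_{\rm eff}+o(1)}$ with $d_{\rm eff}=\min\{d_z^\Phi+2,\ d_a^\Phi+3\}$.

*Proof sketch.* If two measures give the same mass to every cell, one transition shrinks their distance by the factor $\beta$. Correcting cell masses as in (5) therefore approximates $\mu_\phi$ in only $k$ steps. The same contraction shows that (7) certifies a good estimate. A failed test identifies a policy that more than doubles the best coverage of some cell, so few rounds are needed.

The law of a record is multilinear in its $H$ transition kernels. Hence only action resolutions with $|\mathbf i|\le m$ matter, and the variance of the weights is at most $\epsilon^{-d_{\mathcal A}-o(1)}$. Finally, phase $j$ costs at most the least of its three prices. Balancing the commitment price against the other two gives (8) and (9). Full proofs are in Appendices A–D. ∎

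**Theorem 4.3.** For every integer $d_{\mathcal A}\ge1$ and every $\xi>0$, there are $d_{\mathcal S},D,T_0$ such that the following holds for all $T\ge T_0$. There is a policy class $\Phi$ on $\mathcal S=[0,1]^{d_{\mathcal S}}$ and $\mathcal A=[0,1]^{d_{\mathcal A}}$, with $\mathcal N_\gamma(\Phi)\le\gamma^{-D}$ in the sup metric for all $\gamma\in(0,1]$, against which every algorithm has
$$\mathbb E\,\mathcal R_\Phi(T)\ge T^{1-\frac1{d_{\mathcal A}+3}-\xi}$$
on some MDP satisfying Assumptions 2.1–2.3 with $L_r=2$, $L_p=8d_{\mathcal A}$, $C=2$ and $\alpha=1/2$. This holds even if the algorithm knows $r$ and may play arbitrary actions.

The proof is in Appendix E. These instances satisfy (1) and (2), with $d_2=d_{\mathcal A}$ and constants independent of $T$. Thus (9) applies to them uniformly.

*Remark 4.4 (The other term of the minimum).* Take two states, $r(s,a)=s$, $p(s,a,\{1\})=f(a)$, and constant policies ranging over a $D$-dimensional face of $\mathcal A$. This is a Lipschitz bandit, whose minimax exponent is $1-1/(D+2)$ (Kleinberg, Slivkins, and Upfal 2019). So the exponent in (8) is optimal for integer $d_1\le d_{\mathcal A}$.

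**Corollary 4.5 (Finite parameterization).** Let Assumptions 2.1–2.3 hold, and let $\Phi$ be a Lipschitz image of a bounded subset of $\mathbb R^{d_W}$. Then $d_{\rm eff}\le\min\{d_W+2,\ d_{\mathcal A}+3\}$.

**Corollary 4.6 (Infinite-dimensional classes).** Let Assumptions 2.1–2.3 hold, and replace (1) by $\log N(\gamma)=O(\gamma^{-w})$. Then, for fixed $\delta$, the regret is at most $T^{1-1/(d_a^\Phi+w+3)+o(1)}$ with probability at least $1-\delta$.

The second corollary allows $d_z^\Phi=\infty$, where the earlier policy-zooming bounds are vacuous.

## 5 Conclusion

In bounded Lipschitz MDPs, a policy class of finite zooming dimension can be learned with effective dimension at most $d_{\mathcal A}+3$. No smaller function of $d_{\mathcal A}\ge1$ has this property.

The result is statistical and asymptotic. The search over $\Theta$ is not computationally efficient, and the constant in the subpolynomial factor grows with $d_{\mathcal S}$. The lower bound takes $d_{\mathcal S}$ and $D$ large, so the exact rate for each fixed triple $(d_{\mathcal S},d_{\mathcal A},d_z^\Phi)$ remains open. For finite action sets we obtain $T^{2/3+o(1)}$, and we do not claim that this is optimal.

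## Appendix A. Properties of Lipschitz and Ergodic MDPs

For a signed measure $\xi$ on $\mathcal X$, write $\|\xi\|_{\mathcal Z}=\sum_{z\in\mathcal Z}|\xi(z)|$. Fix $\phi\in\Psi$, and abbreviate $P=P_\phi$ and $\mu=\mu_\phi$.

**Lemma A.1.** Every finite signed measure $\xi$ satisfies
$$\|\xi P\|\le\beta\|\xi\|+\|\xi\|_{\mathcal Z},\tag{10}$$
$$\|\xi-\xi(\mathcal X)\mu\|\le\kappa\|\xi-\xi P\|.\tag{11}$$

*Proof.* Choose a point $x_z$ in each cell. For $x\in z$, Assumption 2.1 gives $\|P(x,\cdot)-P(x_z,\cdot)\|\le\beta$. Now (10) follows from
$$\xi P=\sum_z\int_z\big(P(x,\cdot)-P(x_z,\cdot)\big)\,\xi(dx)+\sum_z\xi(z)P(x_z,\cdot).$$

Assumption 2.2 gives $\|P^t(x,\cdot)-\mu\|\le C\alpha^{t-1}$ for $t\ge1$. Hence $\sum_{t\ge0}\sup_x\|P^t(x,\cdot)-\mu\|\le\kappa$. The measure $\xi'=\xi-\xi P$ has total mass zero, so
$$\xi-\xi(\mathcal X)\mu=\sum_{t\ge0}\xi'P^t=\sum_{t\ge0}\int\big(P^t(x,\cdot)-\mu\big)\,\xi'(dx).$$
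This proves (11). ∎

Call a cell *heavy* if $\mu_\phi(z)>\eta/n$. Say that $B$ *covers* $\phi$ if $\mu_\phi(z)\le2\max_{\psi\in B}\mu_\psi(z)$ for every heavy cell.

**Lemma A.2 (A good candidate exists).** If $|B|\le R$ and $B$ covers $\phi$, then some $\theta\in\Theta$ has $\|\sigma_k-\mu\|\le18\eta$.

*Proof.* Let $\lambda$ be a nonnegative measure of mass at most one. On cell $z$ set $g^\circ=\min\{1,\mu(z)/\lambda(z)\}$, with $g^\circ=1$ if $\lambda(z)=0$. Set $b^\circ=(\mu(z)-\lambda(z))_+/\nu(z)$ on heavy cells, and $b^\circ=0$ elsewhere. Heavy cells satisfy $\nu(z)\ge\mu(z)/(2R)>0$, so $b^\circ\le2R$.

The measure $\sigma^\circ=g^\circ\lambda+b^\circ\nu$ has mass $\mu(z)$ on a heavy cell, and mass between $0$ and $\mu(z)$ on any other cell. Therefore $\sigma^\circ(\mathcal X)\le1$ and $\|\sigma^\circ-\mu\|_{\mathcal Z}\le\eta$. At most $|\lambda(z)-\mu(z)|$ mass was added or removed in cell $z$, so $\|\sigma^\circ-\lambda\|\le\|\lambda-\mu\|$.

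Round $g^\circ$ and $b^\circ$ down to multiples of $\eta$. This removes at most $2\eta$ mass. The resulting measure $\sigma$ satisfies
$$\sigma(\mathcal X)\le1,\qquad\|\sigma-\mu\|_{\mathcal Z}\le3\eta,\qquad\|\sigma-\mu\|\le2\|\lambda-\mu\|+2\eta.$$

Use this construction with $\lambda=0$ to choose $b_0$, and with $\lambda=\sigma_{l-1}P$ to choose $b_l$ and $g_l$. Since $\mu P=\mu$, inequality (10) gives
$$\|\sigma_l-\mu\|\le2\big(\beta\|\sigma_{l-1}-\mu\|+3\eta\big)+2\eta.$$
We have $\|\sigma_0-\mu\|\le2$, $2\beta\le1/2$ and $(2\beta)^k\le\eta$. Iterating yields $\|\sigma_k-\mu\|\le2\eta+16\eta$. ∎

## Appendix B. Concentration Inequalities

A *run* is an interval in which Algorithm 1 plays one policy under option (a) or (b), truncated at time $T$.

**Lemma B.1.** With probability at least $1-\delta/2$, every run satisfies
$$\Big|\sum_{t\text{ in the run}}\big(r(s_t,a_t)-J(\psi)\big)\Big|\le2\kappa\sqrt{u\iota},$$
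where $\psi$ is its policy and $u$ is its length.

*Proof.* We use the Poisson equation, as in Kar and Singh (2024). The function $v(s)=\sum_{t\ge0}(\mathbb E_\psi[r(s_t,a_t)\mid s_0=s]-J(\psi))$ satisfies $|v|\le\kappa/2$. During the run,
$$r(s_t,a_t)-J(\psi)=v(s_t)-\mathbb E[v(s_{t+1})\mid s_t,a_t].$$
So the sum is a boundary term of size at most $\kappa$ plus a martingale whose increments lie in intervals of length $\kappa$. Both $\psi$ and $u$ are determined when the run starts. By the Azuma–Hoeffding inequality, the martingale exceeds $\kappa\sqrt{u\iota/2}$ in absolute value with conditional probability at most $2e^{-\iota}=\delta/(2T)$. A union bound over the $T$ starting times finishes the proof. ∎

**Lemma B.2 (Sparse-grid weights).** Let $\phi\in\Psi$, and let $F$ be a measurable function of the record with values in $[0,1]$. Conditionally on any history preceding a probe,
$$|\mathbb E[W_\phi F]-\mathbb E_{\nu,\phi}F|\le2\zeta,\qquad|W_\phi|\le Y\Gamma,\qquad\mathbb EW_\phi^2\le Y^2\Gamma.$$

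*Proof.* Let $\lambda$ be the conditional law of $x_0$. By (3), $\|\lambda-\nu\|\le\zeta$, and so $|\mathbb E_{\lambda,\phi}F-\mathbb E_{\nu,\phi}F|\le\zeta$.

Let $Q(s,a)=\mathrm{Bernoulli}(r(s,a))\otimes p(s,a,\cdot)$. This kernel is $(2L_r+L_p)$-Lipschitz in $a$. Define
$$K_i(s)=Q(s,\phi^{[i]}(s)),\qquad K_{-1}=0,\qquad D_i=K_i-K_{i-1}.$$
For $i\ge1$, the actions $\phi^{[i]}(s)$ and $\phi^{[i-1]}(s)$ lie in one cube of side $2^{1-i}$. Hence $\sup_s\|D_i(s)\|\le\Lambda2^{-i}$ for all $i\ge0$. Also $\sum_iD_i(s)=Q(s,\phi(s))$, uniformly in $s$.

For signed kernels $G_1,\dots,G_H$, put
$$\langle G_1,\dots,G_H\rangle=\int F\;\lambda(dx_0)\,p(x_0,ds_1)\prod_{t=1}^HG_t(s_t;dy_t,ds_{t+1}).$$
This form is multilinear and is bounded in absolute value by $\prod_t\sup_s\|G_t(s)\|$. Consequently
$$\mathbb E_{\lambda,\phi}F=\sum_{\mathbf i\in\mathbb Z_{\ge0}^H}\langle D_{i_1},\dots,D_{i_H}\rangle,$$
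with absolute convergence. Since $1-2^{-1/m}\ge1/(2m)$, the terms outside $\mathcal I$ contribute at most
$$\Lambda^H\sum_{|\mathbf i|>m}2^{-|\mathbf i|}\le\Lambda^H2^{1-m}\sum_{\mathbf i\in\mathbb Z_{\ge0}^H}2^{-|\mathbf i|/m}\le2^{1-m}(2\Lambda m)^H\le\zeta.$$
Expanding the differences shows that the terms in $\mathcal I$ add up to
$$\sum_{\mathbf i\in\mathcal I}c_{\mathbf i}\langle K_{i_1},\dots,K_{i_H}\rangle.\tag{12}$$

Given $\mathbf i$, the product in (4) is the likelihood ratio of the actions $\phi^{[i_t]}(s_t)$ relative to the probe's uniform actions. So $\mathbb E[W_\phi F]$ equals (12), which proves the first claim.

The likelihood ratio has mean one and is at most $\Gamma$. Also $|\mathcal I||c_{\mathbf i}|\le(m+1)^H2^H=Y$. The other two claims follow. ∎

**Lemma B.3.** With probability at least $1-\delta$, in every round of JE and for every statistic $F$ of every pair $(\phi,\theta)$,
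$$|\hat F-\mathbb E_{\nu,\phi}F|\le\eta/n.\tag{13}$$

*Proof.* We use the inequality of Freedman (1975). Suppose martingale differences are bounded by $b$ in absolute value, and their conditional variances sum to at most $V$. Then their sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2bx))$.

Condition on the start of a round, which fixes $\nu$. Center the $M$ variables $W_\phi F/U$ at their conditional means. By Lemma B.2 we may take $b=2Y\Gamma$ and $V=MY^2\Gamma$. With $x=M\zeta$, the probability bound is at most $2\exp(-M\zeta^2/(4Y^2\Gamma))$.

Outside this event, the sampling error and the bias together are at most $3U\zeta=\eta/n$. There are at most $R$ rounds, each with at most $|\Psi||\Theta|(k+2)n$ statistics. The choice of $M$ and a union bound finish the proof. ∎

## Appendix C. Analysis of Joint Evaluation

**Lemma C.1 (The test is sound).** If (13) holds and $(\phi,\theta)$ passes, then $|\hat F_{\rm rew}-J(\phi)|\le\epsilon$.

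*Proof.* Put $P=P_\phi$ and $\xi=\sigma_k-\sigma_kP$. By (6), (7) and (13),
$$|\sigma_k(\mathcal X)-1|\le20\eta,\qquad\|\xi P^h\|_{\mathcal Z}\le40\eta\quad(0\le h<k).$$
Since $\sigma_k$ is nonnegative, the first inequality gives $\|\xi\|\le4$. Applying (10) $k$ times,
$$\|\xi P^k\|\le4\beta^k+\frac{40\eta}{1-\beta}\le55\eta.$$
Now apply (11) to $\sigma_kP^k$. This gives $\|\sigma_kP^k-\mu_\phi\|\le55\kappa\eta+20\eta$. By (6) and (13), the error of $\hat F_{\rm rew}$ is at most $55\kappa\eta+21\eta\le70\kappa\eta=\epsilon$. ∎

**Lemma C.2 (Some round succeeds).** On the event of Lemma B.3, one of the first $R$ rounds succeeds.

*Proof.* Suppose $B$ covers $\phi$, and take $\theta$ from Lemma A.2. Markov kernels do not increase total variation, so $\|\sigma_kP_\phi^h-\mu_\phi\|\le18\eta$ for every $h$. By (6) and (13), this pair passes.

Thus every policy $\phi$ added to $B$ has a witness cell $z$ with
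$$\mu_\phi(z)>\max\Big\{\eta/n,\ 2\max_{\psi\in B}\mu_\psi(z)\Big\}.$$
After a cell has been the witness $v\ge1$ times, $1\ge\max_{\psi\in B}\mu_\psi(z)>2^{v-1}\eta/n$. So $v\le\lceil\log_2(n/\eta)\rceil$. Summing over cells, at most $R-1$ rounds fail. ∎

**Lemma C.3 (Duration).** For a constant $c$ depending only on $d_{\mathcal S},d_{\mathcal A},L_r,L_p,C,\alpha$, and with $\omega=\omega(1/\epsilon)$,
$$2^H\le\omega^c,\qquad2^m\le\omega^c/\epsilon,\qquad T_{\rm JE}\le\omega^c\,\Gamma\epsilon^{-2}\log(2|\Psi|/\delta).$$

*Proof.* Put $\ell=\log(1/\eta)\ge4$ and $\chi=\sqrt{\ell\log\ell}$, so that $\chi=O(\log\omega)$. We have
$$H=O\big(\sqrt{\ell/\log\ell}\big),\qquad\log n=O(1+\ell/k)=O(\chi).$$
Also $\log|\Theta|\le(2k+1)n\log(1+2R/\eta)$. Hence $R$, $U$, $\eta/\zeta$ and $\log|\Theta|$ are all $e^{O(\chi)}$. In particular $\log(1/\zeta)=O(\ell)$ and $\tau=O(\ell)$.

For $A\ge2$ and $m'=\lceil A\ell\rceil$,
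$$\log\big(2^{1-m'}(2\Lambda m')^H/\zeta\big)\le-A\ell\log2+O(\ell\log A).$$
This is negative for a large constant $A$, so $m=O(\ell)$. Therefore $(2\Lambda m)^H$ and $Y$ are $e^{O(\chi)}$.

The value $m=1$ violates (3). Minimality of $m$ then gives $2^m\le4(2\Lambda m)^H/\zeta\le e^{O(\chi)}/\epsilon$. Substituting these estimates into $RM(\tau+1+H)$ proves the last claim. ∎

*Proof of Theorem 4.1.* Accuracy follows from Lemmas B.3, C.1 and C.2. The duration follows from Lemma C.3, because $\Gamma_i(\Psi)\le2^{id_{\mathcal A}}$ implies $\Gamma\le2^{md_{\mathcal A}}$. ∎

## Appendix D. Regret Analysis

### D.1 Proof of Theorem 4.2

Both evaluation prices are at least $1/\gamma_j$. So Algorithm 1 commits no later than phase $j^\star=\lceil\frac12\log_2T\rceil$, and it calls JE at most $T$ times. By Lemma B.1 and Theorem 4.1, with probability at least $1-\delta$ all runs obey Lemma B.1 and all completed evaluations have error at most $\epsilon_j$. We work on this event.

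**Surviving policies.** We claim that
$$\Phi^j\subseteq\Phi_{\le\gamma_j},\qquad\sup_{\Phi^j}J=J^\star.\tag{14}$$
This holds for $j=0$. Assume it holds for $j$. A set of diameter at most $\epsilon_j$ contains at most one member of $\Psi_j$, so $|\Psi_j|\le N(\gamma_j)<\infty$.

By maximality, the balls of radius $\epsilon_j$ around $\Psi_j$ cover $\Phi^j$. On one of these balls, intersected with $\Phi^j$, the supremum of $J$ is $J^\star$. Its center $\psi^\star$ satisfies
$$\hat J(\psi^\star)\ge J^\star-(L_J+1)\epsilon_j\ge\max_{\Psi_j}\hat J-(L_J+2)\epsilon_j.$$
So $\psi^\star$ is retained, and $\sup_{\Phi^{j+1}}J=J^\star$.

Every retained $\psi$ has $J(\psi)\ge\hat J(\psi^\star)-(L_J+3)\epsilon_j\ge J^\star-(2L_J+4)\epsilon_j$. Every member of $\Phi^{j+1}$ therefore has gap at most $(3L_J+4)\epsilon_j\le\gamma_j/2$. This proves (14).

**Regret of a phase.** A separate evaluation costs at most $\gamma_ju_j+2\kappa\sqrt{u_j\iota}\le2\gamma_ju_j$ per policy. A joint evaluation costs at most its duration. Commitment costs at most $\gamma_jT+2\kappa\sqrt{T\iota}$. These bounds also cover a phase cut short at time $T$. Hence
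$$\mathcal R_\Phi(T)\le2\kappa\sqrt{T\iota}+\sum_j\min\Big\{\gamma_jT,\ 2\gamma_ju_j|\Psi_j|,\ T_{\rm JE}\big(\Psi_j,\epsilon_j,\tfrac{\delta}{2T}\big)\Big\},\tag{15}$$
where the sum has at most $j^\star+1$ terms. We will use the inequality
$$\min\{\gamma T,A\gamma^{-v}\}\le A^{1/(v+1)}T^{v/(v+1)}\qquad(v>0).\tag{16}$$

**The first bound.** By (1), the second price is $O(\iota\gamma_j^{-d_1-1})$. Applying (16) with $v=d_1+1$ to (15) proves (8).

**The second bound.** For $i\le j$, (14) gives $\Psi_j\subseteq\Phi_{\le2^{-i}}$. For $i>j$, each level-$j$ cube contains $2^{(i-j)d_{\mathcal A}}$ level-$i$ cubes. So (2) gives
$$\Gamma_i(\Psi_j)\le c_22^{id_2}2^{(i-j)_+d_{\mathcal A}}\qquad(i\ge0).$$
For $\mathbf i\in\mathcal I$ we have $\sum_t(i_t-j)_+\le(m-j)_+$. Since $1/\epsilon_j=c_z2^j\le2c_z\sqrt T$, Lemma C.3 yields
$$\Gamma\le c_2^H2^{md_2}2^{(m-j)_+d_{\mathcal A}}\le\omega(T)^{O(1)}\gamma_j^{-d_2}.$$
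By the same lemma, the third price is at most
$$\omega(T)^{O(1)}\gamma_j^{-d_2-2}\log\big(4TN(\gamma_j)/\delta\big).\tag{17}$$
Under (1), the logarithm is $O(\iota)$. Applying (16) with $v=d_2+2$ proves (9). ∎

### D.2 Proofs of the Corollaries

For Corollary 4.5, covering the parameter set gives (1) with $d_1=d_W$. Now use Remark 2.4.

For Corollary 4.6, note that (15) and (17) used (1) only to ensure $N(\gamma)<\infty$. Insert $\log N(\gamma_j)=O(\gamma_j^{-w})$ into (17), and apply (16) with $v=d_2+w+2$. ∎

## Appendix E. Proof of the Lower Bound

We first build a game in which following a comparator policy tests only that policy, while every other experiment is penalized. We then embed the game in a Lipschitz MDP. Notation in this appendix is local.

Write $d=d_{\mathcal A}$ and fix an integer $b\ge3$. Let $q$ be the smallest power of two with $q^{b(d+3)-3}\ge T$. Put $K=q^d$ and $\lambda=q^{-1/(2b+2)}$. We take $T$ large, so that $\lambda\le1/2$. Implicit constants depend only on $b$ and $d$.

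Let $\mathbb F$ be the field with $K$ elements. A *line* is one of the $K^2$ affine maps $\mathbb F\to\mathbb F$. Distinct lines agree in at most one point. The unknown parameter is a tuple of lines $\theta=(\theta_1,\dots,\theta_b)$.

### E.1 The Game

A game has $b$ blocks. In block $j$ the agent announces a line $\ell_j$, sees a uniform challenge $u_j\in\mathbb F$, and gives an answer $v_j\in\mathbb F$.

The environment has a hidden memory with three parts. These are a mode drawn uniformly from $\{0,\dots,b\}$, an initially empty slot that can hold an element of $\mathbb F$, and a sign $w\in\{-1,0,1\}$ that starts at $1$. After the announcement and the challenge, the memory is updated with fresh coins.

- In mode $0$, with probability $1/2$, store $\theta_j(u_j)$ in the slot. Otherwise replace $w$ by $-w$ with probability $q^{-1}\mathbf 1\{\ell_j\ne\theta_j,\ \ell_j(u_j)=\theta_j(u_j)\}$, and by $0$ with the remaining probability.
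- In mode $j$, with probability $q^{-2}$, store $\ell_j(u_j)$. Otherwise set $w=0$.
- In any other mode, do nothing.

If the slot holds a value $e$ when the answer arrives, keep $w$ with probability $q^{-1}\mathbf 1\{v_j=e\}$ and otherwise set $w=0$. Then empty the slot. After block $b$ the agent sees a bit $y$ with mean $1/2+w/4$.

We also use a null model, indexed by $0$. It is the same, except that mode $0$ sets $w=0$ at the start and makes no updates.

Given the transcript $\mathbf x=(\ell_j,u_j,v_j)_{j\le b}$ and the mode, the blocks multiply $w$ by independent factors. So $y$ has mean
$$f_\theta(\mathbf x)=f_0(\mathbf x)+\epsilon G_\theta(\mathbf x),\qquad f_0(\mathbf x)=\frac12+\gamma\sum_{j=1}^b\mathbf 1\{v_j=\ell_j(u_j)\},$$
where $\gamma=q^{-3}/(4b+4)$, $\epsilon=(2q)^{-b}/(4b+4)$, and
$$G_\theta(\mathbf x)=\prod_{j=1}^b\Big(\mathbf 1\{v_j=\theta_j(u_j)\}-\mathbf 1\{\ell_j\ne\theta_j,\ \ell_j(u_j)=\theta_j(u_j)\}\Big).$$
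All these means lie in $[1/4,3/4]$. Call $\mathbf x$ *honest* if $v_j=\ell_j(u_j)$ for every $j$. The game has three properties.

**(P1)** Always $|G_\theta|\le1$. For an honest transcript, $G_\theta(\mathbf x)=\mathbf 1\{(\ell_1,\dots,\ell_b)=\theta\}$.

**(P2)** For any $\mathbf x$, at most a fraction $(2/K)^b$ of the parameters have $G_\theta(\mathbf x)\ne0$. Indeed, this requires $\theta_j(u_j)\in\{v_j,\ell_j(u_j)\}$ for every $j$.

**(P3)** Changing an announcement changes the joint law of the challenge and the next memory by at most $2q^{-2}$ in total variation. Changing an answer changes the law of the next memory by at most $2q^{-1}$.

To check (P3), use the same challenge and coins for both choices. In mode $0$, two announcements give different outcomes with probability at most $\frac12\cdot\frac1q\cdot\frac2K\le q^{-2}$. Here we use $d\ge1$. In mode $j$ the probability is at most $q^{-2}$. For two answers it is at most $q^{-1}$.

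### E.2 The MDP

**Nodes.** Identify the set of memory values with a cyclic group $\mathbb G$, and fix a key $\chi:\{1,\dots,T^3\}\to\mathbb G$. There is a root $o$ at level $0$, and there are two terminals $o_0,o_1$ at level $2b+1$. The other nodes are tuples $(h,u,x,c)$ with level $1\le h\le2b$, challenge $u\in\mathbb F$, tag $x\in\{1,\dots,T^3\}$ and $c\in\mathbb G$. Such a node encodes the memory $c-\chi(x)$.

A kernel $\tilde p$ on the nodes runs the game. The root initializes the memory and moves to level $1$. Level $2j-1$ processes announcement $j$, and level $2j$ processes answer $j$. Each moves up one level, with level $2b$ moving to $o_y$. Terminals move to the root. Whenever a tuple is entered, its tag is drawn uniformly and its last coordinate encodes the new memory. The challenge coordinate is $0$ at odd levels.

**Actions.** At odd levels, identify the lines with the uniform grid in $[0,1]^d$ that has $g=q^2$ points per axis, including the endpoints. At even levels, identify $\mathbb F$ with the grid that has $g=q$ points per axis. An arbitrary action is rounded to the grid. Each coordinate moves independently to one of its two neighboring grid values, with its mean preserved.

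The law of the rounded action is $2dg$-Lipschitz in total variation. By (P3), the kernels of any two grid actions are within $2/g$. So $\tilde p$ is Lipschitz in the action with constant $\frac12\cdot2dg\cdot\frac2g=2d$.

**Embedding.** There are $q^{O(1)}$ nodes. For a sufficiently large $d_{\mathcal S}=d_{\mathcal S}(b,d)$, we can place them in $[0,1]^{d_{\mathcal S}}$ at mutual distances at least $\lambda$. For a node $z$, let $\varphi_z(s)=(\lambda-2\|s-z\|_\infty)_+$. At most one of these functions is nonzero at any $s$. With $\bar a=\min\{a/\lambda,1\}$ taken coordinatewise, define
$$p(s,a,\cdot)=\delta_o+\sum_z\varphi_z(s)\big(\tilde p(z,\bar a,\cdot)-\delta_o\big),\qquad r(s,a)=\varphi_{o_1}(s).$$
Thus at a node the game advances with probability $\lambda$, and otherwise returns to the root. We start at the root and use $\rho=\rho_{\mathcal S}+\rho_{\mathcal A}$.

The kernel is $8$-Lipschitz in $s$ and $2d$-Lipschitz in $a$. The reward is $2$-Lipschitz and is the same in all models. Since $p(s,a,\{o\})\ge1/2$ everywhere, every policy satisfies Assumption 2.2 with $C=2$ and $\alpha=1/2$.

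**Policies.** For each tuple of lines, $\Phi$ contains the policy that announces these lines and answers honestly. It plays $\lambda$ times the appropriate grid action at tuple nodes, and $0$ elsewhere. Then $\Phi$ has diameter at most $\lambda$, and $|\Phi|=K^{2b}=\lambda^{-D}$ with $D=2bd(2b+2)$. Its covering number at scale $t\in(0,1]$ is therefore $1$ if $t\ge\lambda$, and at most $t^{-D}$ otherwise.

The level is a Markov chain whose law depends on neither the actions nor the model. The stationary probability of the last level is
$$\pi=\frac{\lambda^{2b+1}}{\sum_{h=0}^{2b+1}\lambda^h}\ge\lambda^{2b+2}=\frac1q.$$
Let $N$ count the completed games, that is, the terminal visits before time $T$. Geometric mixing gives $|\mathbb EN-\pi T|\le2$. By (P1), for every key,
$$J^\star=\lambda\pi f^\star,\qquad\text{where}\quad f_0^\star=\tfrac12+b\gamma,\quad f_\theta^\star=f_0^\star+\epsilon.$$

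### E.3 Bounding the Regret

**Hiding the memory.** Draw the key uniformly at random. Compare the resulting process with an *ideal system* that masks the memory with a fresh uniform group element at each step. The two can be coupled to agree until a tag repeats, which has probability at most $1/T$. Their expected regrets thus differ by at most $1$. It suffices to prove the bound in the ideal system, since some key then does at least as badly as the average.

In the ideal system, tags and masked memories are independent uniform noise. We also reveal the rounded actions to the agent. The hidden coins affect nothing visible except the final bit of their own game. That bit has conditional mean $f_\theta(\mathbf x)$, or $f_0(\mathbf x)$ in the null model. All other observations have the same conditional law in every model. In each model,
$$\mathbb E\,\mathcal R_\Phi(T)\ge\lambda\,\mathbb E\sum_{\text{completed games}}\big(f^\star-f(\mathbf x)\big)-1,\tag{18}$$
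and every summand is nonnegative. Let $N'$ count the completed games that are not honest.

**Case 1: $\mathbb E_0N'>q^{b(d+2)-3}$.** Each such game contributes at least $\gamma$ to (18) in the null model. Since $\lambda\ge1/q$, the expected regret is $\Omega(q^{b(d+2)-7})$.

**Case 2: $\mathbb E_0N'\le q^{b(d+2)-3}$.** Bernoulli laws with means $f,f'\in[1/4,3/4]$ have Kullback–Leibler divergence at most $\frac{16}3(f-f')^2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le(2q)^{-2b}\,\mathbb E_0\sum_{\text{completed games}}G_\theta(\mathbf x)^2.$$
Average over uniform $\theta$, using (P1) for honest games and (P2) for the others:
$$\operatorname{avg}_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le(2q)^{-2b}\Big(TK^{-2b}+(2/K)^bq^{b(d+2)-3}\Big)\le4^{-b}\big(q^{b(1-d)}+2^b\big)q^{-3}\le q^{-3}.$$

Let $Z_\theta\le T$ count the completed games with $G_\theta(\mathbf x)\ne0$. By (P2), Pinsker's inequality and Jensen's inequality,
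$$\operatorname{avg}_\theta\mathbb E_\theta Z_\theta\le T(2/K)^b+Tq^{-3/2}=o(T/q).$$
Since $\mathbb E_\theta N\ge T/q-2$, for large $T$ some $\theta$ has $\mathbb E_\theta[N-Z_\theta]\ge T/(2q)$. Each game with $G_\theta=0$ contributes at least $\epsilon$ to (18). As $T=\Omega(q^{b(d+3)-3})$, the expected regret is at least
$$\frac{\lambda\epsilon T}{2q}-1=\Omega\big(q^{b(d+2)-5}\big).$$

In both cases, some model and key give expected regret
$$\Omega\Big(T^{\frac{b(d+2)-7}{b(d+3)-3}}\Big).$$
The exponent tends to $1-1/(d+3)$ as $b\to\infty$. Choose $b$ so that it exceeds $1-1/(d+3)-\xi/2$, and then choose $T_0$ large enough to absorb the constant. This proves Theorem 4.3. ∎
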